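# Differential Privacy and Bounded Influence: Polynomial-Time Propose-Test-Release for Every Estimator with a Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust estimator depends little on any one record of a *typical* sample, whereas differential privacy constrains an algorithm on *every* database. The Propose-Test-Release paradigm of Dwork and Lei bridges this gap with a private test. Efficient tests have had to be designed for particular estimators, and the known general tests take superpolynomial time.

We give a single test that runs in expected polynomial time and applies to every randomized estimator whose likelihood can be evaluated, even up to normalization. The resulting algorithm is always $(\varepsilon,\delta)$-differentially private. Suppose that, on most samples of size $n$ from the data distribution, no record changes the likelihood of the output by more than a constant factor. Then the algorithm approximately reproduces the estimator's output distribution from $O(n\log^2(1/\delta)/\varepsilon)$ records. When $\delta$ and the fraction of exceptional samples are inverse polynomial in $n$, it needs only $O(n/\varepsilon)$ records, which is optimal. These bounds involve no dimension, range, or model.

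We also answer the question, raised by Blanc, Pires, and Pitassi, of whether the parameter $\delta$ can be amplified efficiently. For algorithms with a computable likelihood it can. For general polynomial-time algorithms it cannot, under the decisional linear assumption.

## 1 Introduction and Background

### 1.1 Differential Privacy and Typical Data

Dwork and Lei [12] conjectured that much of the work of designing private estimators had already been done in robust statistics. They also identified the obstacle. A bounded influence function yields insensitivity with high probability over a random sample, while differential privacy [13, 11] allows no exceptional databases. Their remedy, Propose-Test-Release (PTR), privately tests whether the database at hand is exceptional, and answers $\perp$ ("No Reply") if it is.

Their tests ask how many rows must change before the estimator misbehaves. Answering this efficiently requires a detailed understanding of the estimator. For robust regression with $p$ coefficients it was the hardest part of [12], and it took time $n^{p+1}$. We ask whether this work is necessary. Is there one efficient procedure that turns insensitivity on typical samples into privacy on all databases?

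### 1.2 The Influence of a Record on a Random Output

The empirical influence function measures how far one record moves a point estimate. To treat arbitrary outputs, we measure how far one record moves the log-likelihood of the output.

Let $M$ be a randomized estimator on $n$ records, whose output on the sample $X$ has density $p(y\mid X)$. We call $p$ the *likelihood* of $M$. It describes the estimator's coin flips and is not a model for the data.

**Definition 1.** Draw $X\sim F^n$, then $y\sim M(X)$, and independently $X_0\sim F$. Let $X^i$ be $X$ with its $i$th record replaced by $X_0$. For $L\ge1$, we say that $M$ has *$(L,\eta)$-bounded influence at $F$* if, with probability at least $1-\eta$,
$$p(y\mid X)\le L\,p(y\mid X^i)\qquad\text{for all } i\le n .$$

For example, let $M$ add Laplace noise of scale $\sigma$ to a statistic $T$. The condition holds with $L=e$ if $\max_i|T(X)-T(X^i)|\le\sigma$ with probability $1-\eta$. The definition says nothing about atypical samples, adversarial records, or changes to two records. An estimator that satisfies it may publish some databases in full.

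### 1.3 Our Results

We construct an algorithm $\mathcal A$ that is given a database of $N$ rows and can run $M$ and evaluate its likelihood. It knows nothing about $F$. It is $(\varepsilon,\delta)$-differentially private for every $M$. Below, $\beta$ is an accuracy parameter.

1. **Negligible $\delta$ (Theorem 8).** Suppose $M$ has $(L,\eta)$-bounded influence at $F$. With $N=O(Ln\log^2(1/\beta\delta)/\varepsilon)$ rows drawn from $F$, the output of $\mathcal A$ is within total variation distance $16\eta+2\beta$ of the output of $M$ on $n$ rows. The expected number of likelihood evaluations is $O(nN\log(1/\beta\delta)/\beta)$.

2. **Constant overhead (Theorem 10).** If $\eta$ and $\delta$ are inverse polynomial in $n$, then $N=O(Ln/\varepsilon)$ suffices for vanishing distance, still in expected polynomial time. The dependence on $n$ and $\varepsilon$ is optimal.

3. **Efficient amplification (Corollary 13 and Theorem 15).** A private algorithm has bounded influence at every $F$. If its likelihood is computable, we can therefore make its $\delta$ negligible at polylogarithmic cost in samples. Without a computable likelihood, and under a standard cryptographic assumption, even squaring $\delta$ in polynomial time can require exponentially more samples.

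The algorithm proposes the *output itself*, by running $M$ on a random subsample. It then tests whether other rows of the database could equally well have produced that output. To do so, it runs random walks that swap rows into and out of the subsample. Conditioned on the output, the original subsample is an exact draw from the stationary distribution of these walks, so they never need to mix. Reversibility lets us charge the releases that use a given row to releases that do not use it.

### 1.4 Related Work

The closest general test is that of Ghazi et al. [14], which extends one of Kohli and Laskowski [18]. It compares the output distributions on all subsets obtained by deleting $\Theta(\log(1/\delta)/\varepsilon)$ rows, and there are superpolynomially many of these. Generalized PTR [26] tests a data-dependent privacy loss, but needs a private test to be supplied for each mechanism.

Subsample-and-aggregate [25] is efficient, but needs an aggregator for the output space. Black-box privatization of real-valued statistics is studied in [20, 29], and polynomial time is achieved for monotone statistics in [7]. The reductions of [1, 17, 22] start from robustness to many adversarial corruptions, which is a different hypothesis from ours. They are inefficient in general.

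Definition 1 is a relative of random differential privacy [16, 28] and per-instance privacy [30]. Those notions were proposed as weaker guarantees. Here such a condition is used only to prove utility.

Bun et al. [9] amplify $\delta$ by passing through replicability. Their transformation is inefficient and squares the sample size. Blanc, Pires, and Pitassi [4, Section 4] ask whether an efficient analogue exists.

We borrow several tools. Reversible chains are used for testing without mixing in [3, 10]. Our swaps follow the Metropolis rule [23] or the exchange algorithm [24], and repetition with random stopping comes from Liu and Talwar [21]. Section 6 uses the classical Stroock–Varopoulos and Picone inequalities. The task in Section 8 is modelled on one of Bun, Chen, and Vadhan [8], combined with the idea of a rare, undetectable binding key [19, 5].

## 2 Definitions

Two databases of the same size are *neighbors* if they differ in one row.

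**Definition 2** ([13, 11])**.** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if, for all neighbors $D,D'$ and all events $E$,
$$\Pr[\mathcal A(D)\in E]\le e^{\varepsilon}\Pr[\mathcal A(D')\in E]+\delta .$$

All densities $p(\cdot\mid X)$ are taken with respect to one $\sigma$-finite measure, written $dy$. Counting measure is allowed. Our algorithm uses the likelihood only through the following interface.

**Definition 3.** A *swap rule* for $M$ is a randomized procedure that receives an output $y$ and samples $X,X'$ differing in at most one position. It accepts with a probability $r_y(X,X')$ that satisfies
$$p(y\mid X)\,r_y(X,X')=p(y\mid X')\,r_y(X',X). \tag{1}$$
The rule is *$(L,\eta)$-permissive at $F$* if, in the experiment of Definition 1, $\min_i r_y(X,X^i)\ge 1/L$ with probability at least $1-\eta$.

**Lemma 4.** *There are swap rules with the following properties at every $F$ where $M$ has $(L,\eta)$-bounded influence.*

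*(a) The Metropolis rule evaluates $p$ twice and is $(L,\eta)$-permissive.*

*(b) The exchange rule runs $M$ once, evaluates $p(\cdot\mid X)$ only up to a factor depending on $X$, and is $(2L^2,3\eta)$-permissive. It makes four evaluations.*

*Proof.* (a) Accept with probability $\min\{1,p(y\mid X')/p(y\mid X)\}$.

(b) Draw $y'\sim M(X')$ and accept with probability
$$\min\left\{1,\ \frac{p(y\mid X')\,p(y'\mid X)}{p(y\mid X)\,p(y'\mid X')}\right\}.$$
The unknown factors cancel. Both sides of (1) equal
$$\int\min\{p(y\mid X)p(y'\mid X'),\ p(y\mid X')p(y'\mid X)\}\,dy'.$$
Since $\min\{1,st\}\ge\min\{1,s\}\min\{1,t\}$, the acceptance probability is at least that of the Metropolis rule times the overlap $\int\min\{p(y'\mid X),p(y'\mid X')\}\,dy'$.

By Markov's inequality, except with probability $2\eta$ over $(X,X_0)$, the event of Definition 1 has conditional probability at least $1/2$. In that case the overlap for $X'=X^i$ is at least $1/(2L)$ for every $i$. A union bound completes the proof. □

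## 3 Additional Notation

1. The database $D$ has $N\ge n$ rows, indexed by $[N]$. Except in Section 8, $0<\varepsilon\le1$ and $0<\beta,\delta<1$.

2. A *state* $S$ is an ordered $n$-tuple of distinct indices, and $D_S$ is the corresponding sample. A *working set* $W\subseteq[N]$ contains the indices of the current state. Its other elements are *spares*. The state $S^{i\to z}$ has the spare $z$ in position $i$, and is said to be *adjacent* to $S$. We write $W-u$ for $W\setminus\{u\}$.

3. When $D$ and $y$ are fixed, we put $f(S)=p(y\mid D_S)$. The set of states inside $W$ with $f(S)>0$ is $\Omega_W$, and $H_W=\sum_{S\in\Omega_W}f(S)$.

4. For adjacent states, $r(S,S')=r_y(D_S,D_{S'})$ and $c(S,S')=f(S)r(S,S')$. Both are zero for other pairs. By (1), $c$ is symmetric, so an accepted swap never leaves $\Omega_W$. A state $S'$ that omits $u$ is adjacent to only $n$ states that contain $u$. Hence
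$$\sum_{S\ni u}c(S,S')\le n f(S'). \tag{2}$$

5. $R_i(S)=\sum_{z\in W\setminus S}r(S,S^{i\to z})$ is the expected number of spares accepted in position $i$.

6. Privacy and running time refer to a fixed, arbitrary database. Utility refers to $D\sim F^N$. We write $\Delta(F)$ for the total variation distance between the law of $\mathcal A(D)$ with $D\sim F^N$ and the law of $M(X)$ with $X\sim F^n$.

7. All functions are assumed measurable. As usual, coins of a specified bias are exact, and only the output of an algorithm is observed.

## 4 The algorithm

A first attempt would release $y$ whenever every row of the subsample has many acceptable replacements. This is not private. It may be that every state passing this check contains one particular row, while the states reached by replacing that row all fail. We must therefore look beyond the current state, and we do so with random walks.

The parameters are an integer $k\ge1$, numbers $\lambda>0$, $\mu,\tau\ge1$ and $\rho\in(0,1)$, and a function $\varphi:\{0,\dots,k\}\to[0,1]$. They are chosen in Sections 5 and 6. The two subroutines have access to $D$, $y$ and $W$.

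> **Check$(S)$**
>
> 1. For every position $i$ and every spare $z$, call the swap rule on $(y,D_S,D_{S^{i\to z}})$. Let $C$ be the minimum over $i$ of the number of spares accepted in position $i$.
> 2. Fail with probability $\psi(C)=\min\{1,2^{(2\tau-C)/k}\}$.

> **Probe$(S)$**
>
> Repeatedly choose one of the following actions, with probability proportional to its weight.
>
> - Weight $\lambda$: stop and report success.
> - Weight $2\mu$: run Check on the current state. If it fails, stop and report failure.
> - Weight $1$ for each position $i$ and current spare $z$: call the swap rule for putting $z$ in position $i$, and make that move if it accepts.

> **The algorithm $\mathcal A$**
>
> **Input:** $D$. Repeat the following round, with fresh coins, until something is returned.
>
> 1. With probability $\beta$, return $\perp$.
> 2. **Propose.** Choose a uniformly random state $S$ and draw $y\sim M(D_S)$.
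> 3. **Test.** Form $W$ by adding each other index to $S$ independently with probability $\rho$. Run $k$ independent probes from $S$, and let $J$ be the number of successes.
> 4. **Release.** With probability $\varphi(J)$, return $y$.

Fix $D$ and $y$. For $S\in\Omega_W$, let $w_W(S)>0$ be the probability that a probe from $S$ succeeds. Let $b_W(S)$ be $2\mu$ times the probability that Check$(S)$ fails. Define
$$\Phi(p)=E\,\varphi(\mathrm{Bin}(k,p)),\qquad G_W=\sum_{S\in\Omega_W}f(S)\,\Phi(w_W(S)).$$
Thus $G_W$ is the part of the weight $H_W$ that passes the test. Empty sums are zero.

**Lemma 5.** *Let $S\in\Omega_W$.*

*(a) The function $w=w_W$ satisfies*
$$(\lambda+b_W(S))\,w(S)+\sum_{S'\in\Omega_W}r(S,S')\,(w(S)-w(S'))=\lambda. \tag{3}$$

*(b) If $R_i(S)<\tau$ for some $i$, then $b_W(S)\ge\mu$.*

*(c) If $u\in W\setminus S$, then $b_{W-u}(S)\le\min\{2b_W(S),\ b_W(S)+2\mu/k\}$.*

*Proof.* (a) Condition on the first action of the probe.

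(b) By Markov's inequality, $C\le2\tau$ with probability at least $1/2$. In that case the check fails.

(c) Use the same coins in the two checks. Removing one spare lowers $C$ by at most one. The function $\psi$ is nonincreasing and satisfies $\psi(C-1)\le2^{1/k}\psi(C)$. Consequently, also $\psi(C-1)-\psi(C)\le1-2^{-1/k}\le1/k$. □

The next lemma reduces privacy to one inequality about deleting a row from the working set. The constant $K$ need not be close to one.

**Lemma 6.** *Suppose that, for all $D$, $y$, $W$ and $u\in W$,*
$$G_W\le K\,G_{W-u}+\delta_1H_W. \tag{4}$$
*If $\rho=\varepsilon/(2K+\varepsilon)$, then $\mathcal A$ is $(\varepsilon,3\delta_1/\beta)$-differentially private.*

*Proof.* Steps 2 and 3 choose each pair $(S,W)$, with $S$ inside $W$, with probability
$$\pi(W)=\frac{(N-n)!}{N!}\,\rho^{|W|-n}(1-\rho)^{N-|W|}.$$
We use this formula to define $\pi(W)$ for all $W$. Steps 2–4 release $y$ with sub-probability density $g_D(y)=\sum_W\pi(W)G_W$. The proposal has probability density $h_D(y)=\sum_W\pi(W)H_W$.

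Let $D$ and $D'$ differ in row $u$. If $u\in W$, then $\pi(W)=\pi(W-u)\,\varepsilon/(2K)$. Applying (4) to these sets gives
$$g_D(y)\le\Big(1+\frac\varepsilon2\Big)\sum_{W\not\ni u}\pi(W)G_W+\delta_1h_D(y)\le e^{\varepsilon/2}g_{D'}(y)+\delta_1h_D(y).$$
The last step holds because $G_W$ depends only on the rows in $W$.

Let $\omega_D$ be the measure with mass $\beta$ at $\perp$ and density $(1-\beta)g_D$ elsewhere, and let $|\omega_D|\ge\beta$ be its total mass. The rounds are independent, so $\mathcal A(D)$ has law $\omega_D/|\omega_D|$. We have shown that $\omega_D(E)\le e^{\varepsilon/2}\omega_{D'}(E)+\delta_1$ for every $E$. By symmetry, $|\omega_{D'}|/|\omega_D|\le e^{\varepsilon/2}+\delta_1/\beta$. Therefore
$$\Pr[\mathcal A(D)\in E]\le e^{\varepsilon/2}\Big(e^{\varepsilon/2}+\frac{\delta_1}{\beta}\Big)\Pr[\mathcal A(D')\in E]+\frac{\delta_1}{\beta}.$$
The claim follows because $1+e^{\varepsilon/2}\le3$. □

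**Lemma 7.** *(a) On every database, $\mathcal A$ makes in expectation at most $1/\beta$ proposals and at most $3knN\mu/(\lambda\beta)$ calls to the swap rule.*

*(b) Suppose the swap rule is $(L,\eta)$-permissive at $F$, and $1-\Phi(p)\le B(1-p)$ on $[0,1]$. Let $\zeta\in(0,1)$ and $t=2\tau+4k\ln(n/\zeta)$. If $\rho(N-n)\ge4Lt$, then*
$$\Delta(F)\le\beta+4B\,\frac{\mu}{\lambda}\,(\eta+\zeta).$$

*Proof.* (a) The expected number of rounds is at most $1/\beta$. In expectation, a probe attempts at most $nN/\lambda$ moves and runs at most $2\mu/\lambda$ checks. A check makes at most $nN$ calls.

(b) The first proposal has exactly the law of $M(X)$ with $X\sim F^n$. So $\Delta(F)\le\beta+B\,E[1-w_W(S)]$, where $S$ and $W$ come from the first round.

Given $(D,y,W)$, the state $S$ has law $f/H_W$ on $\Omega_W$. Multiply (3) by $f(S)$ and sum over $S$. The terms involving $c$ cancel, which leaves
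$$\lambda\sum f\,(1-w_W)=\sum f\,b_Ww_W\le\sum f\,b_W.$$
Hence $E[1-w_W(S)]\le(2\mu/\lambda)\Pr[\text{Check}(S)\text{ fails}]$.

It remains to bound this last probability by $2\eta+2\zeta$. By Markov's inequality, except with probability $2\eta$ over $(D_S,y)$, each position accepts a fresh record from $F$ with probability at least $1/(2L)$. Condition on such a pair and on $S$. The rows outside $S$ are still independent draws from $F$. So the number of spares accepted in position $i$ is binomial, with mean at least $\rho(N-n)/(2L)\ge2t$.

The Chernoff bound and a union bound give $\Pr[C<t]\le ne^{-t/4}\le\zeta$. If $C\ge t$, the check fails with probability at most $\psi(t)\le\zeta$. □

## 5 Negligible δ

Here we use many short probes. A probe should be short enough that it rarely meets any given spare. It should also be long enough that any given row of the subsample is swapped out early. We therefore separate the three rates $n$, $\lambda$ and $\tau$ by factors of $k$.

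Let $k=4h$ be the least multiple of $4$ that is at least $9\ln(3/\beta\delta)$, so that $k\ge12$. Set
$$\lambda=\mu=nk,\qquad\tau=nk^2,\qquad\rho=\frac{\varepsilon}{50+\varepsilon},\qquad
\varphi(j)=\frac1{h+1}\begin{cases}2^{\,j-3h},&j\le3h,\\ j-3h+1,&j\ge3h.\end{cases}$$

**Theorem 8.** *With these parameters, the following hold for every $M$ and every swap rule.*

*(a) The algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private.*

*(b) In expectation it makes at most $1/\beta$ proposals and $O(nNk/\beta)$ calls to the swap rule.*

*(c) There is an absolute constant $C_0$ such that, if the rule is $(L,\eta)$-permissive at $F$ and*
$$N\ge C_0\,\frac{Ln\ln^2(3/\beta\delta)}{\varepsilon},$$
*then $\Delta(F)\le16\eta+2\beta$.*

We first record the properties of the release rule. Extend $\Phi$ to $p>1$ by its tangent line at $1$.

**Lemma 9.** *The function $\Phi$ is convex and nondecreasing, and $\Phi(p+s)\le e^{ks}\Phi(p)$ for $p,s\ge0$. Moreover, $\Phi(1/2)\le e^{-k/9}$, and $1-\Phi(p)\le4(1-p)$ on $[0,1]$.*

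*Proof.* The increments of $\varphi$ are positive and nondecreasing, and $\varphi(j+1)\le2\varphi(j)$. For $p\le1$ and $I\sim\mathrm{Bin}(k-1,p)$,
$$\Phi'(p)=k\,E[\varphi(I+1)-\varphi(I)].$$
This is positive, nondecreasing in $p$, and at most $kE\varphi(I)\le k\Phi(p)$. These properties persist for $p>1$, which proves the first sentence.

Since $\varphi(j)\le2^{j-3h}$ for all $j$, we have $\Phi(1/2)\le2^{-3k/4}(3/2)^k\le e^{-k/9}$. Finally, $\varphi(k)=1$ and every increment is at most $4/k$, so $\Phi(1)=1$ and $\Phi'\le4$. □

*Proof of Theorem 8.* (a) (Privacy.) Fix $D$, $y$, $W$ and $u\in W$. Write $w,b$ for $w_W,b_W$, and $w',b'$ for $w_{W-u},b_{W-u}$. Split $G_W=G_{\rm in}+G_{\rm out}$ according to whether the state contains $u$.

*States that omit $u$.* Let $d=w-w'$ on $\Omega_{W-u}$. Subtracting the two instances of (3) gives
$$(\lambda+b'(S))\,d(S)+\sum_{S'\not\ni u}r(S,S')(d(S)-d(S'))
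=(b'(S)-b(S))\,w(S)+\sum_{S'\ni u}r(S,S')(w(S')-w(S)).$$
By Lemma 5(c), the right side is at most $2\mu/k+n=3n$. At a positive maximum of $d$, the left side is at least $\lambda d(S)$. Hence $d\le3/k$ everywhere, and Lemma 9 gives
$$G_{\rm out}\le e^3G_{W-u}. \tag{5}$$

*States that contain $u$.* Let $S$ have $u$ in position $i$, and put $p=w(S)$. The moves that remove $u$ are exactly those in position $i$. By convexity and (3),
$$\begin{aligned}
&\sum_{S'\ni u}r(S,S')\big[\Phi(w(S'))-\Phi(p)\big]+\sum_{S'\not\ni u}r(S,S')\big[\Phi(w(S')+\tfrac1k)-\Phi(p)\big]\\
&\qquad\ge\Phi'(p)\Big[(\lambda+b(S))\,p-\lambda+\frac{R_i(S)}k\Big].
\end{aligned} \tag{6}$$
If $R_i(S)\ge\tau=\lambda k$, the last bracket is at least $\lambda p\ge\lambda(2p-1)$. Otherwise $b(S)\ge\lambda$ by Lemma 5(b), and the bracket is again at least $\lambda(2p-1)$. So the right side of (6) is at least
$$2\lambda\,\Phi'(p)\,(p-\tfrac12)\ \ge\ 2\lambda\big(\Phi(p)-\Phi(\tfrac12)\big).$$

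Now multiply (6) by $f(S)$ and sum over all $S\ni u$. The first sum vanishes because $c$ is symmetric. By Lemma 9 and (2), the second contributes at most
$$e\sum_{S\ni u}\ \sum_{S'\not\ni u}c(S,S')\,\Phi(w(S'))\le en\,G_{\rm out}.$$
Dividing by $2\lambda=2nk$, we obtain
$$G_{\rm in}\le\frac e{2k}\,G_{\rm out}+e^{-k/9}H_W. \tag{7}$$

Since $e^3(1+e/24)\le25$, inequalities (5) and (7) give (4) with $K=25$ and $\delta_1=\beta\delta/3$. Lemma 6 completes the proof of privacy.

(b) (Computation.) This is Lemma 7(a).

(c) (Utility.) Apply Lemma 7(b) with $B=4$ and $\zeta=\beta/16$. Here $t=O(nk^2)$ and $\rho\ge\varepsilon/51$. □

## 6 Constant overhead

For constant $\varepsilon$ and $L$, we now want only $O(n)$ rows. We use a constant number of long probes. Such a probe tries every spare many times, so there is no useful pointwise comparison of $w_W$ with $w_{W-u}$. We compare them on average instead. The underlying fact, familiar from electrical networks, is that deleting edges cannot increase the energy of a function.

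Fix an integer $k\ge1$ and set
$$\theta=\frac{(\beta\delta/9)^{1/k}}{6k},\qquad\lambda=\theta n,\qquad\mu=\tau=n,\qquad K=3(12k)^k,\qquad\rho=\frac{\varepsilon}{2K+\varepsilon}.$$
We release if and only if all $k$ probes succeed, so that $\Phi(p)=p^k$.

**Theorem 10.** *There is a constant $C_k$, depending only on $k$, such that with these parameters the following hold for every $M$ and every swap rule.*

*(a) The algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private.*

*(b) In expectation it makes at most $1/\beta$ proposals and $C_k\,nN\beta^{-1}(\beta\delta)^{-1/k}$ calls to the swap rule.*

*(c) If the rule is $(L,\eta)$-permissive at $F$ and $N\ge C_kLn/\varepsilon$, then*
$$\Delta(F)\le\beta+C_k(\beta\delta)^{-1/k}(\eta+2^{-n}).$$

In particular, let $\delta=n^{-c_1}$ and $\eta=O(n^{-c_2})$ for any positive constants $c_1,c_2$. Take $\beta=1/n$ and $k=\lceil 2(c_1+1)/c_2\rceil$. Then $O(Ln/\varepsilon)$ rows and polynomially many calls give $\Delta(F)=O(n^{-1}+n^{-c_2/2})$. Note that $\delta$ may be far smaller than $\eta$.

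The proof uses two elementary inequalities.

**Lemma 11.** *For $s,t>0$ and real $a,a'$,*
$$\big(s^{(k+1)/2}-t^{(k+1)/2}\big)^2\le k(s-t)(s^k-t^k), \tag{8}$$
$$(s-t)\Big(\frac{a^2}s-\frac{a'^2}t\Big)\le(a-a')^2. \tag{9}$$

*Proof.* Applying the Cauchy–Schwarz inequality to $\int_t^sx^{(k-1)/2}dx$ gives (8) with the constant $(k+1)^2/4k\le k$. Inequality (9) rearranges to $2aa'\le(t/s)a^2+(s/t)a'^2$. □

*Proof of Theorem 10.* (a) (Privacy.) Keep the notation $w,w',G_{\rm in},G_{\rm out}$ of Section 5. Write $G=G_W$ and $H=H_W$. We may assume that $G>0$. Define the bilinear form
$$Q_W(g,\tilde g)=\sum_{S\in\Omega_W}f(S)(\lambda+b_W(S))\,g(S)\tilde g(S)+\sum_{\{S,S'\}\subseteq\Omega_W}c(S,S')\,(g(S)-g(S'))(\tilde g(S)-\tilde g(S')).$$
Equation (3) says that $Q_W(w,g)=\lambda\sum fg$ for every function $g$. The same holds for $Q_{W-u}$ and $w'$.

Put $v=w^{(k+1)/2}$ and $\alpha=k/(k+1)$, so that $w^k=v^{2\alpha}$. By (8),
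$$Q_W(v,v)\le k\,Q_W(w,w^k)=k\lambda G. \tag{10}$$

*States that omit $u$.* Every pair occurring in $Q_{W-u}$ also occurs in $Q_W$. Using (9), then Lemma 5(c), then (10), we get
$$\lambda\sum_{S\not\ni u}f\,\frac{v^2}{w'}=Q_{W-u}\Big(w',\frac{v^2}{w'}\Big)\le Q_{W-u}(v,v)\le2Q_W(v,v)\le2k\lambda G.$$
Since $w^k=(v^2/w')^{\alpha}(w'^{\,k})^{1-\alpha}$, Hölder's inequality gives
$$G_{\rm out}\le(2kG)^\alpha\,G_{W-u}^{\,1-\alpha}. \tag{11}$$

*States that contain $u$.* Let $\mathcal E=Q_W(v,v)/n$, which is at most $k\theta G$ by (10). Call a state with $u$ in position $i$ *stuck* if $R_i(S)<n$, and *free* otherwise.

On stuck states $b_W\ge n$, so $\sum_{\rm stuck}fv^2\le\mathcal E$. By Hölder's inequality, these states contribute at most $H^{1-\alpha}\mathcal E^\alpha$ to $G_{\rm in}$.

For a free state $S$ and a state $S'\not\ni u$, let $\gamma(S,S')=c(S,S')/R_i(S)$. Then $\sum_{S'}\gamma(S,S')=f(S)$ and $\gamma\le c/n$. Since $1\le2\alpha\le2$, the free states contribute
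$$\sum_{S,S'}\gamma\,v(S)^{2\alpha}\le2\sum_{S,S'}\gamma\,v(S')^{2\alpha}+2\sum_{S,S'}\gamma\,|v(S)-v(S')|^{2\alpha}\le2G_{\rm out}+2H^{1-\alpha}\mathcal E^\alpha.$$
Here we used (2) for the first sum and Hölder's inequality for the second.

Adding the three contributions and using (11),
$$G\le3(2kG)^\alpha G_{W-u}^{\,1-\alpha}+3(k\theta G)^\alpha H^{1-\alpha}.$$
Divide by $G^\alpha$, raise to the power $k+1$, and use $(x+x')^{k+1}\le2^k(x^{k+1}+x'^{\,k+1})$. The result is
$$G\le3(12k)^k\,G_{W-u}+3(6k\theta)^kH.$$
This is (4) with $\delta_1=\beta\delta/3$, so Lemma 6 applies.

(b) (Computation.) Apply Lemma 7(a), noting that $\mu/\lambda=1/\theta\le54k(\beta\delta)^{-1/k}$.

(c) (Utility.) Apply Lemma 7(b) with $B=k$ and $\zeta=2^{-n}$. Here $t\le(2+8k)n$. □

A standard group-privacy argument shows how much room for improvement remains.

**Proposition 12.** *Let $1\le\ell\le n$. For each integer $a\ge1$, let $F_a$ put mass $\ell/n$ on $a$ and the rest on $0$. The sample maximum has $(1,(1+\ell)e^{1-\ell})$-bounded influence at $F_a$, and equals $a$ with probability at least $1-e^{-\ell}$. Any $(\varepsilon,\delta)$-differentially private algorithm that outputs $a$ with probability at least $1/2$ under every $F_a$ needs*
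$$N\ge\frac{n\ln(\varepsilon/8\delta)}{4\ell\varepsilon}.$$

*Proof.* If $a$ occurs at least twice, no replacement changes the maximum. It occurs at most once with probability at most $(1+\ell)e^{1-\ell}$, and is absent with probability at most $e^{-\ell}$.

Some $a\ge1$ is output with probability at most $\delta$ on the all-zero database. By iterating Definition 2, this $a$ is output with probability at most $2\delta e^{j\varepsilon}/\varepsilon$ on any database with $j$ nonzero rows. Under $F_a$, we have $j\le4\ell N/n$ with probability at least $3/4$. Hence $1/4\le2\delta e^{4\ell N\varepsilon/n}/\varepsilon$. □

Taking $\ell=2\ln n$ shows that the order $n/\varepsilon$ in Theorem 10 is optimal once $\delta\le\varepsilon/8n$. Taking $\ell=8$ shows that Theorem 8 is within one factor of $\log(1/\delta)$ of optimal when $L,\eta,\beta$ are constant and $\delta\le(\varepsilon/8)^2$.

## 7 Two applications

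### 7.1 Amplifying δ

**Corollary 13.** *Let $M$ be a polynomial-time $(1,\delta_0)$-differentially private algorithm on $n$ records, whose likelihood is computable in polynomial time.*

*(a) For all $\varepsilon,\delta,\beta$, there is an $(\varepsilon,\delta)$-differentially private algorithm that uses $O(n\ln^2(3/\beta\delta)/\varepsilon)$ rows and has $\Delta(F)\le48n\delta_0+2\beta$ for every $F$. Its expected running time is polynomial in its input length and $1/\beta$.*

*(b) If $\delta_0\le n^{-1-c}$ and $\delta=n^{-c'}$ for positive constants $c,c'$, then $O(n/\varepsilon)$ rows and expected polynomial time suffice for $\Delta(F)=n^{-\Omega(1)}$.*

*The conclusions hold at a given $F$ under a weaker hypothesis. It is enough that, for each $i$, the inequality of Definition 2 with parameters $(1,\delta_0)$ holds for the pair $(X,X^i)$ with probability at least $1-\delta_0$.*

*Proof.* Fix a pair for which the inequality holds, and let $E=\{y:p(y\mid X)>2e\,p(y\mid X^i)\}$. Then
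$$\Pr[M(X)\in E]\le e\Pr[M(X^i)\in E]+\delta_0\le\tfrac12\Pr[M(X)\in E]+\delta_0,$$
so $\Pr[M(X)\in E]\le2\delta_0$. By a union bound, $M$ has $(2e,3n\delta_0)$-bounded influence. Apply Lemma 4(a) and Theorems 8 and 10. □

The weaker hypothesis is random differential privacy [16], which can thus be converted efficiently into the worst-case guarantee. By Lemma 4(b), the corollary also holds, with other constants, for exact samplers of unnormalized densities. Examples are posterior sampling and the exponential mechanism.

### 7.2 Noise calibrated to the sample

In [12], the scale of the noise is itself estimated privately before it is used. With our test, both the scale and the shape of the noise may be computed directly from the raw data.

**Corollary 14.** *Let $T(X)\in\mathbf R^d$ and a positive definite matrix $\Sigma(X)$ be arbitrary functions of the sample. Let $0<\eta\le1/2$ and $\ell=\ln(2n/\eta)$. Suppose that under $F$, with probability at least $1-\eta$, for all $i$,*
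$$\big\|\Sigma(X)^{-1/2}(T(X)-T(X^i))\big\|_2\le\frac1{2\sqrt\ell},\qquad\big\|\Sigma(X)^{1/2}\Sigma(X^i)^{-1}\Sigma(X)^{1/2}-I\big\|_{\rm Frob}\le\frac1{2\ell}.$$
*Then $M(X)=\mathcal N(T(X),\Sigma(X))$ has $(e^3,2\eta)$-bounded influence at $F$. Theorems 8 and 10 therefore apply, with only black-box access to $T$ and $\Sigma$.*

*Proof.* Fix $X,X_0,i$ satisfying the two bounds, and call the vector $a$ and the matrix $A$. Write $y=T(X)+\Sigma(X)^{1/2}g$ with $g$ standard normal. Then
$$\ln\frac{p(y\mid X)}{p(y\mid X^i)}=\frac{g^TAg-\operatorname{tr}A}2+g^T(I+A)a+\frac{\operatorname{tr}A-\ln\det(I+A)}2+\frac{a^T(I+A)a}2 .$$
We use the standard tail bound $\Pr[g^TAg-\operatorname{tr}A>2\|A\|_{\rm Frob}\sqrt\ell+2\|A\|_{\rm op}\ell]\le e^{-\ell}$. It shows that the first term is at most $1$, except with probability $e^{-\ell}$. The second is at most $\frac32\|a\|\sqrt{2\ell}<1.1$, except with probability $e^{-\ell}$. Since $x-\ln(1+x)\le x^2$ for $|x|\le1/2$, the last two terms total at most $1/8+3/16$. The sum is less than $3$, and a union bound over $i$ finishes the proof. □

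For instance, suppose that replacing a record typically moves $T$ by at most $\gamma/n$, as a gross error sensitivity of order $\gamma$ suggests. Then noise of order $\gamma\sqrt\ell/n$ per coordinate suffices. Nothing about the behavior of $T$ on other databases has to be proved.

## 8 Estimators without a likelihood

We now show that the ability to run $M$, or even to read its code, is not enough. A *statistical task* specifies a family of distributions and, for each one, a set of correct answers. Let $\kappa$ be a security parameter. We use three primitives, each secure against polynomial-size circuits.

1. A signature scheme that is existentially unforgeable under chosen-message attack.

2. A non-interactive proof system for NP, without setup, that is perfectly complete, perfectly sound, and computationally witness indistinguishable.

3. A perfectly complete non-interactive proof system for NP with two key generators, *hiding* and *binding*, whose keys are computationally indistinguishable. Under any hiding key, the distribution of a proof does not depend on the witness. A binding key comes with a trapdoor that efficiently extracts a witness from any accepted proof.

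All three exist under the decisional linear assumption in verifiable bilinear groups. The first follows from one-way functions [27], and the other two are due to Groth, Ostrovsky, and Sahai [15].

**Theorem 15.** *Assume these primitives exist, and let $m=m(\kappa)\ge4$ be a polynomial. There is a statistical task, with records of length polynomial in $\kappa$, for which the following hold.*

*(a) A polynomial-time $(1,1/m)$-differentially private algorithm solves it with probability at least $1-2/m$ from $n=\lceil4\ln m\rceil+4$ records.*

*(b) Every polynomial-time $(\varepsilon,\delta)$-differentially private algorithm with $\varepsilon\le\kappa/2$ that solves it with probability at least $1/2$ from $N$ records has $\delta\ge1/(3mN)$, for all large $\kappa$.*

So passing from $\delta=1/m$ to $\delta=1/m^2$ raises the sample size of efficient algorithms from $O(\log m)$ to $\Omega(m)$. Running the algorithm of part (a) on a random subsample achieves $\delta=n/(mN)$. For this task, then, no efficient method improves on subsampling by more than a logarithmic factor.

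*Proof.* A *header* consists of a signature verification key, $m$ keys for the third primitive, and a proof in the second system. That proof asserts that, for some $j$, every key other than the $j$th is a possible output of the hiding generator.

A record consists of a header, a message in $\{0,1\}^\kappa$, and a signature. It is *valid* if both the header's proof and the signature verify. The distributions of the task are those supported on valid records with a common header. A correct answer is an index $j$ together with an accepted proof, under the $j$th key, that some message has a valid signature under the header's verification key.

(a) Let $s(D)$ be the largest number of valid records that share a header. Output $\perp$ unless $s(D)+\mathrm{Lap}(1)>3n/4$. Otherwise take a valid record with a most frequent header, choose $j$ uniformly, and output $j$ with a proof that uses this record as the witness. If there is no valid record, output $\perp$.

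On the task's distributions $s(D)=n$. The algorithm then fails only if the noise is at most $-n/4$ or the chosen key is not hiding. Each event has probability at most $1/m$, the second by perfect soundness.

The threshold test is $(1,0)$-differentially private, because $s$ has sensitivity one. If $s(D)\le n/2+1$, it passes with probability at most $e^{1-n/4}\le1/m$. Otherwise $D$ and any neighbor $D'$ use the same header, in which at most one key is not hiding. Conditioned on passing, the two outputs are then within total variation distance $1/m$. In both cases the inequality of Definition 2 holds.

(b) Consider the following experiment $E_j$. Generate a signing key. Generate the $j$th proof key as binding and the others as hiding. Compute the header's proof using $j$ and the coins of the other keys as the witness. Run the algorithm on $N$ records carrying independent uniform messages, honestly signed.

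Let $E_j'$ be the same experiment with the $j$th key also hiding. The witness does not involve the coins of the $j$th key, so $E_j$ and $E'_j$ are computationally indistinguishable. By witness indistinguishability, so are $E'_j$ and $E'_1$.

Correctness of an answer can be checked efficiently. The answer is correct with probability at least $1/2$ in $E_1$, and hence at least $1/2-\mathrm{negl}(\kappa)$ in $E_1'$. So, for some $j$, a correct answer with index $j$ has probability at least $1/(2m)-\mathrm{negl}(\kappa)$ in $E'_1$, and hence also in $E_j$.

In $E_j$, the trapdoor extracts a signed message from such an answer. By unforgeability, except with negligible probability, this is one of the $N$ input messages $a_1,\dots,a_N$.

Now replace row $i$ by a fresh record. The message $a_i$ is then independent of the answer and the trapdoor, so it is extracted with probability at most $2^{-\kappa}$. Apply Definition 2 conditionally on the keys and the two databases, take expectations, and sum over $i$:
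$$\frac1{2m}-\mathrm{negl}(\kappa)\le N\big(e^\varepsilon2^{-\kappa}+\delta\big).$$
Since $m$ and $N$ are polynomially bounded, the claim follows. □

**Remark 16.** Some hardness assumption is unavoidable. With an NP oracle one can sample uniformly from the pairs consisting of a choice between $X$ and $X'$ and a string of coins on which $M$ then outputs $y$ [2]. Accepting when $X'$ is chosen is a swap rule. It is $(L+1,\eta)$-permissive wherever $M$ has $(L,\eta)$-bounded influence. So if $\mathrm P=\mathrm{NP}$, Theorems 8 and 10 give efficient algorithms for every polynomial-time $M$.

## 9 Conclusions and Open Problems

For any estimator with a computable likelihood, bounded influence on typical samples is enough to obtain efficient worst-case privacy. One test serves all such estimators, and the designer's only remaining obligation is statistical: a mistake about the data can spoil utility, but never privacy. Under a standard assumption, no such result holds for all efficient estimators.

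Two questions remain. First, for negligible $\delta$ our overhead is $\log^2(1/\delta)$, while the lower bound is $\log(1/\delta)$. We do not know which is correct for efficient algorithms. Second, our privacy proof needs the identity (1) to hold exactly. It would be useful to know how accurately a likelihood must be approximated for a similar test to work.
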